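# A Short Proof for Entropic Risk Optimization in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hau, Petrik, and Ghavamzadeh (2023) showed that a $\delta$-optimal policy for the entropic value-at-risk (EVaR) of a discounted Markov decision process (MDP) can be computed in $O(S^2A(\log(1/\delta)/\delta)^2)$ time. We give a short, self-contained proof of this theorem. It consists of one conditional expectation, a bound on the tail of each trajectory, and the rounding of a bounded monotone function. It uses no infinite-horizon value function and propagates no error through Bellman equations. The proof applies to the original algorithm and removes a logarithmic factor from its time bound. It also gives an optimal deterministic Markov policy without assuming that the supremum in EVaR is attained.

## 1 INTRODUCTION

A decision-maker who fears rare losses needs an objective that is sensitive to the lower tail of the return. The *entropic value-at-risk* (EVaR) of Ahmadi-Javid (2012) is a coherent objective of this kind. It suits MDPs because it is a penalized supremum of *entropic risk measures* (ERM), each of which can be optimized by dynamic programming (DP). The DP for ERM goes back to Howard and Matheson (1972). Its discounted form, in which the risk level decays over time, goes back to Jaquette (1976) and Chung and Sobel (1987).

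Hau, Petrik, and Ghavamzadeh (2023), whom we cite as HPG, optimize EVaR by running this DP on a grid of risk levels. Their main theorem (HPG, Theorem 4.3) states that the method finds a $\delta$-optimal policy in $O(S^2A(\log(1/\delta)/\delta)^2)$ time, for $S$ states and $A$ actions. Their proof develops Bellman equations for ERM, compares the infinite-horizon ERM value function with the risk-neutral one, and carries the difference backward in time. It then analyzes a recursively defined grid.

The closest related analysis is that of Hau et al. (2022), who space $O(1/\delta)$ grid points evenly in the inverse risk level but treat the ERM subproblems as HPG do. Later work addresses other settings. Su et al. (2025) adapt HPG's grid to total-reward MDPs, and Marthe et al. (2025) follow the optimal finite-horizon policy as the risk level varies.

Our main contribution is a simpler proof of HPG's theorem. The infinite-horizon ERM problem never has to be solved or characterized. The DP *exactly* maximizes the ERM of a finite-horizon surrogate of the return, and this surrogate is close to the true return *on every trajectory*. The resulting error bound holds for all policies and risk levels at once (Section 3). It remains to round the argument of a bounded monotone function (Section 4).

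The individual tools are not new. The martingale argument in Section 3 is the standard verification method of stochastic control. Bounding the discounted tail by constants is the sandwich argument used by Bäuerle and Rieder (2014) and Bäuerle et al. (2026, Theorem 3.1). HPG also mention plain truncation before choosing a sharper method. The even spacing and the $O(1/\delta)$ grid size are due to Hau et al. (2022). What we add is that these tools alone prove the whole theorem, for HPG's own algorithm.

## 2 BACKGROUND

This section fixes the notation and lists the facts used in the main proof.

### 2.1 Markov Decision Processes

An MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, rewards $r(s,a)$, transition probabilities $p(\cdot\mid s,a)$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. We write $\Pi_{HR}$ for the history-dependent randomized policies and $\Pi_{MD}$ for the deterministic Markov policies. The *return* of a trajectory is

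$$
\mathfrak R=\sum_{t=0}^{\infty}\gamma^t\, r(S_t,A_t)\;\in\; I:=\Big[\frac{\min r}{1-\gamma},\ \frac{\max r}{1-\gamma}\Big].
$$

Let $\Delta$ be the length of $I$. We assume $\Delta>0$, since otherwise every policy is optimal. A superscript $\pi$ on an expectation or a risk measure means that the trajectory is generated by $\pi$.

As in HPG, running times count operations on real numbers, including $\exp$ and $\log$, with $\gamma$, $\Delta$, and the confidence level held fixed.

### 2.2 Entropic Risk Measures

Fix a confidence level $\alpha\in(0,1)$ and let $L=-\log(1-\alpha)>0$. For a bounded random variable $X$ and $\beta>0$, define

$$
\mathrm{ERM}_\beta[X]=-\frac1\beta\log \mathbb E\big[e^{-\beta X}\big],
\qquad
\mathrm{EVaR}_\alpha[X]=\sup_{c>0}\big(\mathrm{ERM}_{L/c}[X]-c\big). \tag{1}
$$

This is the usual definition of EVaR, indexed by the *penalty* $c=L/\beta$ instead of by $\beta$. We use the following facts.

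**P1.** If $X\le X'+\varepsilon$, then $\mathrm{ERM}_\beta[X]\le\mathrm{ERM}_\beta[X']+\varepsilon$, and likewise for EVaR. If $X$ takes values in $I$, then $\mathrm{ERM}_\beta[X]\in I$. Both statements are immediate from (1).

**P2.** If $\beta\le\beta'$, then $\mathrm{ERM}_{\beta'}[X]\le\mathrm{ERM}_\beta[X]\le\mathbb E[X]$. This is Jensen's inequality for $x\mapsto x^{\beta'/\beta}$ and for the exponential.

**P3** (Hoeffding, 1963)**.** If $X$ takes values in an interval of length $d$, then $\mathbb E[e^{-\beta(X-\mathbb E[X])}]\le e^{\beta^2d^2/8}$. Equivalently, $\mathbb E[X]\le\mathrm{ERM}_\beta[X]+\beta d^2/8$.

The main theorem needs P3 only to cover HPG's particular grid at coarse tolerances, $\delta>L\Delta/4$.

## 3 DISCOUNTED MDPs WITH ERM OBJECTIVE

In this section, we identify the quantity that the ERM dynamic program maximizes and compare it with the return. The proofs are in Appendix A.

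### 3.1 Finite Horizon

Fix a risk level $\beta>0$, a planning horizon $n$, and a terminal value $u\colon\mathcal S\to\mathbb R$. The DP sets $v_n=u$ and computes, for $t=n-1,\dots,0$,

$$
q_t(s,a)=\mathrm{ERM}_{\beta\gamma^t}\big[r(s,a)+\gamma\, v_{t+1}(S')\big],
\qquad
v_t(s)=\max_{a\in\mathcal A}q_t(s,a), \tag{2}
$$

where $S'\sim p(\cdot\mid s,a)$. This takes $O(S^2An)$ time. We call a policy in $\Pi_{MD}$ *greedy* if it chooses a maximizing action in (2) at every $t<n$. Its later actions are unrestricted. The surrogate return is

$$
Y=\sum_{t=0}^{n-1}\gamma^t\, r(S_t,A_t)+\gamma^n u(S_n).
$$

**Lemma 3.1** (Verification)**.** *Every $\pi\in\Pi_{HR}$ satisfies $\mathrm{ERM}^\pi_\beta[Y]\le v_0(s_0)$, with equality if $\pi$ is greedy.*

### 3.2 Infinite Horizon

Suppose that $u$ takes values in $I$. Then $\mathfrak R-Y$ is $\gamma^n$ times the difference of two points of $I$, namely $\sum_{t\ge n}\gamma^{t-n}r(S_t,A_t)$ and $u(S_n)$. On every trajectory, therefore,

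$$
|\mathfrak R-Y|\;\le\;\varepsilon:=\gamma^n\Delta. \tag{3}
$$

By P1 and Lemma 3.1, every $\pi\in\Pi_{HR}$ and every greedy policy $\pi^\beta$ satisfy

$$
\mathrm{ERM}^{\pi}_\beta[\mathfrak R]-\varepsilon\;\le\; v_0(s_0)\;\le\;\mathrm{ERM}^{\pi^\beta}_\beta[\mathfrak R]+\varepsilon. \tag{4}
$$

This is all that the main theorem needs from the DP.

HPG's ERM solver (their Algorithm 1) is a special case. It takes $u$ to be the optimal risk-neutral value function, whose values lie in $I$, and follows an optimal stationary risk-neutral policy from time $n$ on. For this choice, Lemma 3.1 also gives their sharper bound (HPG, Theorem 3.4), which our main proof does not use.

**Proposition 3.2.** *With HPG's terminal value and continuation, every $\pi\in\Pi_{HR}$ satisfies*

$$
\mathrm{ERM}^{\pi}_\beta[\mathfrak R]\;\le\; v_0(s_0)\;\le\;\mathrm{ERM}^{\pi^\beta}_\beta[\mathfrak R]+\frac{\beta\gamma^{2n}\Delta^2}{8}.
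$$

## 4 DISCOUNTED MDPs WITH EVaR OBJECTIVE

We now replace the supremum in (1) by a finite maximum and state the main theorem. The proofs are in Appendix B.

Given a step $\eta>0$ and a starting point $b>0$, define the grid

$$
c_k=\max\{\eta,\ b-(k-1)\eta\},\qquad \beta_k=\frac{L}{c_k},\qquad k=1,\dots,K=\lceil b/\eta\rceil. \tag{5}
$$

The penalties descend from $c_1\ge b$ to $c_K=\eta$ in steps of at most $\eta$.

HPG's grid has this form. At tolerance $\eta$, their equations (19) and (20) set

$$
\beta_1=\frac{8\eta}{\Delta^2},\qquad \beta_{k+1}=\frac{\beta_kL}{L-\beta_k\eta},
$$

stop at the first level that is at least $L/\eta$, and trim that level to $L/\eta$. The recursion says that $L/\beta_{k+1}=L/\beta_k-\eta$. Their grid is thus (5) with $b=L\Delta^2/(8\eta)$.

**Lemma 4.1** (Rounding)**.** *If $X$ takes values in $I$ and $b\ge\min\{\Delta,\ L\Delta^2/(8\eta)\}$, then*

$$
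\mathrm{EVaR}_\alpha[X]\;\le\;\max_{k}\big(\mathrm{ERM}_{\beta_k}[X]-c_k\big)+\eta .
$$

With HPG's grid, terminal value, and continuation, the following procedure is their Algorithm 2.

> **Algorithm 1:** Grid search for EVaR
>
> **Input:** step $\eta$, starting point $b$, horizon $n$, terminal value $u\colon\mathcal S\to I$
>
> 1. For $k=1,\dots,K$, run (2) at level $\beta_k$ to obtain $v^k$ and a greedy policy $\pi^k$.
> 2. Choose $k^\star\in\operatorname{argmax}_k\big(v_0^k(s_0)-c_k\big)$.
> 3. Return $\hat\pi=\pi^{k^\star}$.

**Theorem 4.2** (Main Theorem)**.** *Given $\delta>0$, let $\eta=\delta/2$, let $n$ be the least positive integer with $\gamma^n\Delta\le\delta/4$, and let $b\ge\min\{\Delta,\ L\Delta^2/(8\eta)\}$. Then Algorithm 1 returns a policy $\hat\pi\in\Pi_{MD}$ such that*

$$
\sup_{\pi\in\Pi_{HR}}\mathrm{EVaR}^{\pi}_\alpha[\mathfrak R]-\mathrm{EVaR}^{\hat\pi}_\alpha[\mathfrak R]\;\le\;\delta .
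$$

*It runs in $O(S^2A\log(1/\delta)/\delta^2)$ time with HPG's grid, and in $O(S^2A\log(1/\delta)/\delta)$ time with $b=\Delta$.*

*Remark 1* (HPG's parameters). HPG's proof also requires halving the tolerance: with a grid of step $\eta$, it concludes with a loss of $2\eta$. Our argument gives that same bound at their own horizon, for which $\beta_K\gamma^{2n}\Delta^2/8\le\eta$, if Proposition 3.2 is used in place of (4). If the ERM subproblems are solved exactly, then (4) holds with $\varepsilon=0$ and the loss is at most $\eta$.

The theorem also gives HPG's structural results (their Theorem 4.1 and Corollary 4.2). HPG assume that the supremum over risk levels is attained and defer the other case. Like Su et al. (2025) in the total-reward setting, we avoid that assumption by deducing existence from approximation. As usual, $\mathrm{ERM}_\infty=\operatorname{ess\,inf}$.

**Corollary 4.3.** *Some deterministic Markov policy maximizes $\mathrm{EVaR}^\pi_\alpha[\mathfrak R]$ over $\Pi_{HR}$. Moreover, every EVaR-optimal policy maximizes $\mathrm{ERM}^\pi_{\beta^\star}[\mathfrak R]$ over $\Pi_{HR}$ for some $\beta^\star\in(0,\infty]$.*

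The same arguments cover a finite horizon $T$, including $\gamma=1$. Take $n=T$ and $u=0$, and let $I$ be any bounded interval that contains the return. Then $Y$ is the return itself and $\varepsilon=0$.

## 5 COMPARISON WITH EARLIER PROOFS

Table 1 shows what replaces each part of HPG's proof. The even grid of Hau et al. (2022) already settles the last row, but their treatment of the first two rows follows the same route as HPG's. Most of the saving is in those two rows.

*Table 1: Ingredients of the two proofs of the main theorem.*

| Task | HPG | This paper |
|---|---|---|
| Optimality of the DP over $\Pi_{HR}$ | Tower property, quasi-homogeneity, derandomization by duality, and several backward inductions (Theorems 2.1 and 3.1–3.3, Lemma A.9) | One conditional expectation (Lemma 3.1) |
| Infinite horizon | Optimal infinite-horizon ERM and risk-neutral values, Hoeffding's lemma, and two more inductions (Theorem 3.4), adapted again in Lemma D.3 | Inequality (3) |
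| Grid error | An error decomposition and three bounds on the optimized objective (Lemmas D.3–D.6) | Rounding for one random variable (Lemma 4.1) |
| Grid size | A geometric lower bound and a series expansion | $K=\lceil b/\eta\rceil$ |

## 6 CONCLUSION

We proved the approximation theorem for discounted EVaR-MDPs by comparing returns on each trajectory instead of comparing value functions at each time. The proof shows that the guarantee does not depend on HPG's terminal value or continuation. A constant terminal value in $I$, any continuation, and $\lceil 2\Delta/\delta\rceil$ penalties are enough. For that version of the algorithm, the only classical inequality needed is Jensen's.

## A PROOFS OF SECTION 3

Let $H_t=(S_0,A_0,\dots,S_t)$ denote the history at time $t$.

*Proof of Lemma 3.1.* Put $G_t=\sum_{i<t}\gamma^i r(S_i,A_i)$ and $M_t=G_t+\gamma^t v_t(S_t)$, so that $M_0=v_0(s_0)$ and $M_n=Y$. For $t<n$,

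$$
M_{t+1}=G_t+\gamma^t\big(r(S_t,A_t)+\gamma\, v_{t+1}(S_{t+1})\big).
$$

Under any policy, the law of $S_{t+1}$ given $(H_t,A_t)$ is $p(\cdot\mid S_t,A_t)$. The definition of $q_t$ and the inequality $q_t(s,a)\le v_t(s)$ therefore give

$$
\mathbb E^\pi\big[e^{-\beta M_{t+1}}\mid H_t,A_t\big]
=e^{-\beta\,(G_t+\gamma^t q_t(S_t,A_t))}\;\ge\; e^{-\beta M_t},
$$

with equality if $\pi$ is greedy. Taking expectations for $t=0,\dots,n-1$ yields $\mathbb E^\pi[e^{-\beta Y}]\ge e^{-\beta v_0(s_0)}$, again with equality if $\pi$ is greedy. Apply the decreasing function $-\beta^{-1}\log$ to both sides. □

With $u=0$, this argument also proves HPG's finite-horizon Theorems 3.2 and 3.3. Started from state $s$ at time $t$ with level $\beta\gamma^t$, it identifies $v_t(s)$ as the optimal value and shows that greedy policies attain it. To evaluate a fixed Markov policy, drop the maximum in (2) and take the ERM jointly over the action and the next state. Conditioning on $H_t$ alone then gives $\mathbb E^\pi[e^{-\beta M_{t+1}}\mid H_t]=e^{-\beta M_t}$.

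*Proof of Proposition 3.2.* The optimal risk-neutral value bounds the expected return of every policy in $\Pi_{HR}$, and a stationary deterministic policy attains it from every state (Puterman, 2005, Section 6.2). Hence $D=\mathfrak R-Y$ satisfies $\mathbb E^\pi[D\mid H_n]\le0$ for all $\pi$, with equality for $\pi^\beta$. Given $H_n$, the variable $D$ lies in an interval of length $\varepsilon=\gamma^n\Delta$. Jensen's inequality and P3 give, respectively,

$$
\mathbb E^{\pi}\big[e^{-\beta D}\mid H_n\big]\ge1,
\qquad
\mathbb E^{\pi^\beta}\big[e^{-\beta D}\mid H_n\big]\le e^{\beta^2\varepsilon^2/8}.
$$

Multiply by $e^{-\beta Y}$, which is a function of $H_n$, take expectations, and apply $-\beta^{-1}\log$. This gives

$$
\mathrm{ERM}^\pi_\beta[\mathfrak R]\le\mathrm{ERM}^\pi_\beta[Y],
\qquad
\mathrm{ERM}^{\pi^\beta}_\beta[Y]\le\mathrm{ERM}^{\pi^\beta}_\beta[\mathfrak R]+\beta\varepsilon^2/8 .
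$$

Lemma 3.1 completes the proof. □

## B PROOFS OF SECTION 4

*Proof of Lemma 4.1.* By P1 and P2, the function $g(c)=\mathrm{ERM}_{L/c}[X]$ takes values in $I$ and is non-decreasing. For each $c>0$, we find an index $k$ with $g(c)-c\le g(c_k)-c_k+\eta$.

- If $c\le c_1$, round $c$ up to a grid point $c_k\in[c,c+\eta]$. Then $g(c)\le g(c_k)$ and $-c\le-c_k+\eta$.
- If $c>c_1$ and $b\ge\Delta$, take $k=K$. Then $g(c)-c<g(c)-\Delta\le g(c_K)=g(c_K)-c_K+\eta$.
- If $c>c_1$ and $b<\Delta$, take $k=1$. Here $c_1\ge b\ge L\Delta^2/(8\eta)$, so $\beta_1\Delta^2/8\le\eta$. By P2 and P3, $g(c)\le\mathbb E[X]\le g(c_1)+\eta$, while $-c<-c_1$. □

The third case never occurs for $b=\Delta$, nor for HPG's grid once $\eta\le L\Delta/8$.

*Proof of Theorem 4.2.* For any $\pi\in\Pi_{HR}$,

$$
\begin{aligned}
\mathrm{EVaR}^\pi_\alpha[\mathfrak R]
&\le\max_k\big(\mathrm{ERM}^\pi_{\beta_k}[\mathfrak R]-c_k\big)+\eta
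&&\text{by Lemma 4.1}\\
&\le v_0^{k^\star}(s_0)-c_{k^\star}+\eta+\varepsilon
&&\text{by (4) and the choice of }k^\star\\
&\le\mathrm{ERM}^{\hat\pi}_{\beta_{k^\star}}[\mathfrak R]-c_{k^\star}+\eta+2\varepsilon
&&\text{by (4)}\\
&\le\mathrm{EVaR}^{\hat\pi}_\alpha[\mathfrak R]+\delta
&&\text{by (1) and }\eta+2\varepsilon\le\delta .
\end{aligned}
$$

The algorithm takes $O(S^2AnK)$ time, and $n=O(\log(1/\delta))$. HPG's grid has $K=\lceil L\Delta^2/(2\delta^2)\rceil$ points, and the grid with $b=\Delta$ has $K=\lceil2\Delta/\delta\rceil$. □

HPG's time bound assumes that $u$ is computed by value iteration. Running $O(n)$ iterations from a constant in $I$ costs $O(S^2An)$ and keeps all values in $I$. The theorem therefore covers this choice, whatever the accuracy of the resulting $u$.

*Proof of Corollary 4.3.* If two policies in $\Pi_{MD}$ share their first $n$ decision rules, they give $Y$ the same law. By (3) and P1, their values of $\mathrm{EVaR}_\alpha[\mathfrak R]$ differ by at most $2\gamma^n\Delta$. Thus $\pi\mapsto\mathrm{EVaR}^\pi_\alpha[\mathfrak R]$ is continuous on the compact product space $\Pi_{MD}=(\mathcal A^{\mathcal S})^{\mathbb N}$ and attains a maximum there. Letting $\delta\to0$ in Theorem 4.2 shows that this maximum equals the supremum over $\Pi_{HR}$.

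For the second claim, let $\pi^\star$ be EVaR-optimal. Write $g^\pi(c)=\mathrm{ERM}^\pi_{L/c}[\mathfrak R]$ for $c\ge0$, with $L/0=\infty$. This function is continuous, including at $0$, because the $\beta$-norm of $e^{-\mathfrak R}$ tends to its essential supremum as $\beta\to\infty$. It is also bounded, so $g^{\pi^\star}(c)-c$ attains its supremum at some $c^\star\in[0,\infty)$. For every $\pi\in\Pi_{HR}$,

$$
g^\pi(c^\star)-c^\star\;\le\;\mathrm{EVaR}^\pi_\alpha[\mathfrak R]\;\le\;\mathrm{EVaR}^{\pi^\star}_\alpha[\mathfrak R]\;=\;g^{\pi^\star}(c^\star)-c^\star .
$$

Hence $\pi^\star$ is ERM-optimal at $\beta^\star=L/c^\star\in(0,\infty]$. □
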